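# Pruned Gradient Descent Tree: A Deterministic Linear-Time Approach for SVM with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

In Support Vector Machine (SVM) with outliers, one may discard a fraction $\gamma$ of $n$ points in $\mathbb{R}^d$ before maximizing the margin. The Random Gradient Descent tree of Ding and Xu attains $1-\epsilon$ times the optimal margin while discarding a fraction $(1+\delta)\gamma$. It relies on random sampling to avoid the outliers, as do its successors. We show that randomness is not needed. Our algorithm is deterministic, takes time linear in $n$ and $d$, and has a smaller exponent than the earlier randomized algorithms. Let $E\ge1$ bound the squared ratio of the diameter of the inliers to their margin. As $\epsilon\to0$, the coefficient of $nd$ falls from about $(1+1/\delta)^{4E/\epsilon}$ to $(1+1/\delta)^{(1+o(1))E/\epsilon}$. The main tool is a rule for pruning each level of the search tree that preserves progress toward every possible optimum at once. The result extends to two-class SVM.

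## 1 Introduction

A single mislabeled point can destroy the margin of an SVM. Ding and Xu (2015) therefore studied the problem of deleting $\gamma n$ points so that the remaining points, the *inliers*, have the largest margin $\rho$. An $(\epsilon,\delta)$-approximation has margin at least $(1-\epsilon)\rho$ and deletes at most $(1+\delta)\gamma n$ points. Let $D$ be the diameter of the inliers, let $E>0$ be a given upper bound on $D^2/\rho^2$, and put
$$\beta=1+1/\delta .$$
Their main theorem concerns the Random Gradient Descent (RGD) tree, which has height $h_0=3\epsilon^{-2}(\sqrt E+1)^2\ln(\sqrt E+1)$ and degree $\beta\ln(h_0/\mu)$. It contains an $(\epsilon,\delta)$-approximation with probability $(1-\mu)(1-\gamma)$. They also suggest limiting the width of the tree by dropping nodes of small margin, but give no guarantee for that heuristic.

Ding (2020; 2023) runs the sampling scheme for only $2\lceil 2E/\epsilon\rceil$ rounds, using the convergence bound of Gärtner and Jaggi (2009) and Clarkson (2010). In our notation this costs about $\beta^{4E/\epsilon}nd$, the best linear-time bound that we know. He also gives randomized sublinear-time versions.

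A closely related problem is proper agnostic learning of halfspaces with margin $g$ in the unit ball. For it, Diakonikolas, Kane, and Manurangsi (2020) give a randomized algorithm with a factor $(1/\delta)^{O(1/(\epsilon g)^2)}$ in its running time. Their earlier paper (2019) shows that a factor $2^{(1/g)^{2-o(1)}}$ is necessary under the randomized Exponential Time Hypothesis.

Methods that enumerate instead of sampling are much slower. Trying all small subsets (Ben-David and Simon 2000) puts the margin parameter in the exponent of $n$. Searching nets in top eigenspaces (Diakonikolas, Kane, and Manurangsi 2019) costs a factor $2^{\tilde O(1/(\delta g^2))}$ for constant $\epsilon$, which is exponential in $1/\delta$. For the related 1-center problem with outliers, Narayanan (2018) gives deterministic linear and near-linear time algorithms with constant approximation factors.

### 1.1 Our Results

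Put
$$T=\left\lceil \frac{2E}{2\epsilon-\epsilon^2}\right\rceil+1, \tag{1}$$
which is about $E/\epsilon$ for small $\epsilon$. Fix $\omega\in(2,3]$ such that $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations, for example $\omega=2.38$ (Coppersmith and Winograd 1990). We introduce the ***pruned gradient descent tree*** and obtain the following bounds for one-class SVM with outliers.

| Result | Time | Randomized |
|---|---|---|
| Ding and Xu (2015) | about $(\beta\ln\frac{h_0}{\mu})^{h_0}\,nd$ | yes |
| Ding (2020; 2023), linear-time version | about $\beta^{4E/\epsilon}\,nd$ | yes |
| **Theorem 1** | $T^{O(1)}\beta^{\omega T+4}\,nd$ | **no** |
| **Theorem 3** ($E\ge1$) | $\beta^{T+O(\sqrt T)}\,nd+\beta^{\omega T+O(\sqrt T)}\,d$ | **no** |

To our knowledge, these are the first deterministic linear-time $(\epsilon,\delta)$-approximations for the problem. The bounds do not depend on $\gamma$. When $\epsilon\le0.8$ and $E/\epsilon$ exceeds an absolute constant, Theorem 1 is already below $\beta^{4E/\epsilon}nd$ for every $\delta\in(0,1)$. Theorem 3 reduces the coefficient of $nd$ to roughly its fourth root. Theorem 2 treats two classes. If randomness is allowed, the exponent $T$ is also available in sublinear time (Corollary 1).

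The smaller exponent comes from a sharper analysis of the standard Frank–Wolfe step. The main contribution is the derandomization, which draws on several known ideas:

- The potential is a pessimistic estimator in the sense of Raghavan (1988), except that it depends on the unknown optimum and cannot be evaluated.
- We preserve it by repeated halving, as in coresets for kernel density estimates (Karnin and Liberty 2019). We work in blocks, as in deterministic constructions of $\epsilon$-approximations (Chazelle and Matoušek 1996).
- The halving rule is a one-sided, unweighted variant of barrier sparsification (Batson, Spielman, and Srivastava 2012). Its ridge leverage scores and determinant argument follow online row sampling (Cohen, Musco, and Pachocki 2016), which has a deterministic version due to Braverman et al. (2020).

## 2 Pruned Gradient Descent Tree

Section 2.1 analyzes a single descent step. Section 2.2 gives the algorithm, and Section 2.3 proves it correct. Section 2.4 handles two classes, and Section 2.5 bounds time and space. Throughout, $0<\epsilon,\delta<1$. Arithmetic, comparisons, $\exp$ and $\ln$ on real numbers have unit cost.

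### 2.1 Gradient Descent and One-class SVM

Let $Q\subset\mathbb{R}^d$ be a finite set of diameter $D$. Let $x^*$ be the point of $conv(Q)$ nearest to the origin $o$, and assume $\rho=\|x^*\|>0$. It is standard that $\rho$ is the maximum margin between $o$ and $Q$ (Gärtner and Jaggi 2009). By Jung's theorem (1901), $Q$ lies in a ball of radius $D/\sqrt2$; let $c$ be its center. Every $p\in Q$ satisfies
$$\langle x^*,p\rangle\ge\rho^2,\qquad \rho\le\|p\|\le\rho+D,\qquad \|p-c\|^2\le D^2/2. \tag{2}$$
Put $\kappa=(2\epsilon-\epsilon^2)\rho^2$. Since $D^2\le E\rho^2$, equation (1) gives
$$2D^2\le 2E\rho^2\le(T-1)\kappa. \tag{3}$$

**Definition 1.** *A point $p$ is **useful** for $x\in\mathbb{R}^d$ if $p\in Q$ and $\langle x,p\rangle\le(1-\epsilon)\rho\|x\|$.*

In particular, every point of $Q$ is useful for $o$. We replace the line search of Gilbert (1966) by the usual fixed step of the Frank–Wolfe method (Frank and Wolfe 1956; Clarkson 2010):
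$$N_t(x,p)=\frac{(t-1)x+2p}{t+1},\qquad t\ge1 .$$
Progress is measured against a target that moves from $c$ toward $x^*$. Define $G_0\equiv0$, and for $t\ge1$,
$$y_t=\frac{(t-1)x^*+2c}{t+1},\qquad G_t(x)=(t+1)^2\|x-y_t\|^2 .$$

**Lemma 1.** *For every $x\in\mathbb{R}^d$, every $p$ useful for $x$, and every $t\ge1$,*
$$G_t(N_t(x,p))\le G_{t-1}(x)+2D^2-2(t-1)\kappa .$$

*Proof.* For $t=1$ the left side is $4\|p-c\|^2\le2D^2$. Let $t\ge2$, $e=x-x^*$ and $b=c-x^*$. By (2) and Definition 1,
$$\begin{aligned}2\langle e,p-x^*\rangle&\le 2(1-\epsilon)\rho\|x\|-2\langle x,x^*\rangle\\&\le\|x\|^2+(1-\epsilon)^2\rho^2-2\langle x,x^*\rangle=\|e\|^2-\kappa .\end{aligned}$$
Since $p-c=(p-x^*)-b$, it follows that
$$\begin{aligned}G_t(N_t(x,p))&=\|(t-1)e+2(p-c)\|^2\\&\le(t^2-1)\|e\|^2-4(t-1)\langle e,b\rangle+2D^2-2(t-1)\kappa .\end{aligned}$$
The first two terms sum to $\|te-2b\|^2-\|e-2b\|^2$, and $\|te-2b\|^2=G_{t-1}(x)$. □

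The lemma does not require $x\in conv(Q)$. It therefore also applies to nodes that were built from outliers.

### 2.2 The Tree for One-class SVM with Outliers

**Definition 2** (Ding and Xu 2015). *Let $P$ consist of $n$ points in $\mathbb{R}^d$, and let $z=\gamma n$ be a positive integer. Let $Q\subset P$ be a subset of size $n-z$ whose margin $\rho>0$ from the origin is largest. An **$(\epsilon,\delta)$-approximation** is a unit vector $u$ and a width $\rho'\ge(1-\epsilon)\rho$ such that at most $(1+\delta)z$ points $p\in P$ have $\langle u,p\rangle<\rho'$.*

Put $k=\lfloor(1+\delta)z\rfloor+1$. We assume $k\le n$, since otherwise all points may be discarded. Let $S(x)$ list the $k$ points of $P$ with the smallest values of $\langle x,p\rangle$, with ties broken by index. For $x\ne o$, put
$$f(x)=\max_{p\in S(x)}\langle x,p\rangle/\|x\|.$$
If $f(x)\ge(1-\epsilon)\rho$, then $x/\|x\|$ and $f(x)$ form an $(\epsilon,\delta)$-approximation. All lists below may contain repetitions, and an average over an empty list is $0$.

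**Main idea.** Give each node $x$ one child for every point of $S(x)$. Unless $x$ is already a solution, at least a fraction $1/\beta$ of its children make the progress stated in Lemma 1. This yields a lower bound on the average, over level $t$, of a Gaussian function centered at $y_t$. We do not know $y_t$, so we prune the level in a way that nearly preserves this average from below for **every** center.

For $a>0$, let $\phi_a$ be the feature map of the Gaussian kernel, which takes values in a Hilbert space and satisfies $\langle\phi_a(x),\phi_a(y)\rangle=e^{-a\|x-y\|^2/2}$. Then
$$e^{-a\|x-y\|^2}=\langle\phi_a(x),\phi_a(y)\rangle^2. \tag{4}$$
The average is thus a quadratic form in the unknown unit vector $\phi_a(y)$, and it suffices to preserve the whole form.

**Algorithm 1: Pruned Gradient Descent Tree**

*Input:* $P,\gamma,\epsilon,\delta,E$. Set $h=2T+2$, $\eta=1/(12h)$ and $\zeta=\eta\beta^{-T-1}$.

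1. Let $j=\lceil k/\beta\rceil$. For each nonzero $r$ among the $j$-th, $2j$-th, … smallest norms in $S(o)$, form the scales
$$\sigma=T(2\epsilon-\epsilon^2)\,r^2(1-1/T)^i,\qquad 0\le i\le\lceil2T\ln(1+\sqrt E)\rceil .$$
2. For each scale $\sigma$, start with $X_0=(o)$. For $t=1,\dots,h$:
   - (a) Form the list $Y_t$ of all $N_t(x,p)$ with $x\in X_{t-1}$ and $p\in S(x)$.
   - (b) Give each $x\in Y_t$ the feature $\phi_{a_t}(x)$, where $a_t=(t+1)^2(\ln\beta)/\sigma$. Set $X_t=\mathrm{Prune}(Y_t,\eta,\zeta)$.
3. Among the nonzero nodes of all lists $X_t$, over all scales, return one that maximizes $f$.

**Algorithm 2: Prune**

*Input:* a list of $M$ items, each with a feature vector of norm at most $1$, and $\eta,\zeta\in(0,1)$.

Set $L=\lceil1600/(\eta\zeta)\rceil$. Give each feature its own new orthogonal coordinate to make it a unit vector. This only sets the diagonal of the Gram matrix to $1$. While the current length $m$ exceeds $L$, perform the following pass.

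1. Set $s=\min\{M/m,\;m/L\}^{1/5}$, $\tau=\eta/(20s)$ and $b=\lceil Ls^2\rceil$. Cut the list into blocks with sizes in $[b,2b)$.
2. In each block, start with $B=(4/\tau)I$ and scan the features $v$ in order.
   - (a) If $\langle v,B^{-1}v\rangle>\tau$, keep the item and set $B\leftarrow B+vv^\top$.
   - (b) Otherwise, drop the item and set $B\leftarrow B-vv^\top$.

The blocks exist because $Ls^2\le m$. The operator $B$ acts on the finite-dimensional span of the block. Section 2.5 implements the scan using inner products alone.

### 2.3 Correctness

**Theorem 1.** *If $D^2\le E\rho^2$, then Algorithm 1 returns an $(\epsilon,\delta)$-approximation for one-class SVM with outliers. It is deterministic and runs in time $T^{O(1)}\beta^{\omega T+4}\,nd$.*

Call $x$ **terminal** if fewer than a fraction $1/\beta$ of the entries of $S(x)$ are useful for $x$. Lemma 2 shows that terminal nodes are solutions, and Lemma 3 shows that one of the scales is suitable. Lemmas 4 and 5 analyze pruning. Lemma 6 shows that a terminal node survives.

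**Lemma 2.** *The origin is not terminal, and every terminal $x$ has $f(x)\ge(1-\epsilon)\rho$.*

*Proof.* The list $S(x)$ contains at least $k-z$ points of $Q$, and $k-z>k/\beta$ because $k>(1+\delta)z$. If $x=o$ or $f(x)<(1-\epsilon)\rho$, all these points are useful for $x$. □

**Lemma 3.** *Step 1 of Algorithm 1 produces $O(\beta T\log T)$ scales, and one of them satisfies*
$$(T-1)\kappa\le\sigma\le T\kappa. \tag{5}$$

*Proof.* There are at most $\beta$ values of $r$, and $E\le T$. This gives the count.

Since $o$ is not terminal, (2) shows that at least $j$ entries of $S(o)$ have norms in $[\rho,(1+\sqrt E)\rho]$. The entries with such norms have consecutive ranks, so one of their ranks is a multiple of $j$. For the corresponding $r$, the first scale is at least $T\kappa$ and the last is at most $T\kappa$. Consecutive scales have ratio $1-1/T$, so one satisfies (5). □

**Lemma 4.** *Let $0<\tau\le1/2$. On a block of unit vectors $v_1,\dots,v_q$, Step 2 of Algorithm 2 keeps a set $J$ with $|J|\le(1+\tau)q/2$. Moreover, for every $w$ with $\|w\|\le1$,*
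$$2\sum_{i\in J}\langle v_i,w\rangle^2\ge\sum_{i=1}^q\langle v_i,w\rangle^2-\frac4\tau .$$

*Proof.* We subtract $vv^\top$ only when $\langle v,B^{-1}v\rangle\le\tau<1$, so $B$ stays positive definite. At the end,
$$B=\frac4\tau I+\sum_{i\in J}v_iv_i^\top-\sum_{i\notin J}v_iv_i^\top .$$
Evaluating this form at the projection of $w$ onto the span of the block gives the inequality.

Let $\Delta=2|J|-q$. We may assume $\Delta>0$. We have $\det(B\pm vv^\top)=\det(B)(1\pm\langle v,B^{-1}v\rangle)$. Thus keeping an item multiplies the determinant by at least $1+\tau$, and dropping one multiplies it by at least $1-\tau$. Hence the final $B$ satisfies
$$\ln\det\frac{\tau B}{4}\ \ge\ \frac q2\ln(1-\tau^2)+\frac\Delta2\ln\frac{1+\tau}{1-\tau}\ \ge\ -\frac23q\tau^2+\Delta\tau .$$
On the other hand, applying $\ln\lambda\le\lambda-1$ to the eigenvalues gives
$$\ln\det\frac{\tau B}{4}\le \mathrm{tr}\Big(\frac{\tau B}{4}-I\Big)=\frac{\Delta\tau}4 .$$
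Therefore $\Delta\le\frac89\tau q$. □

For a list $X$, let $A_X(w)$ be the average of $\langle v,w\rangle^2$ over its features $v$.

**Lemma 5.** *The list $X=\mathrm{Prune}(Y,\eta,\zeta)$ has at most $L$ items. For every $w$ in the feature space with $\|w\|\le1$,*
$$A_X(w)\ge(1-\eta)A_Y(w)-\zeta .$$

*Proof.* The added coordinates do not change $\langle v,w\rangle$. Consider a pass on $m$ items with average $A$. There are at most $m/b$ blocks. By Lemma 4, the pass keeps at most $(1+\tau)m/2$ items, and their values sum to at least $\frac m2\big(A-\frac4{\tau b}\big)$. The new average is nonnegative, so whatever the sign of this bound, it is at least
$$\frac{A-4/(\tau b)}{1+\tau}\ \ge\ (1-\tau)A-\frac4{\tau b}\ \ge\ \Big(1-\frac{\eta}{20s}\Big)A-\frac{80}{\eta Ls}. \tag{6}$$
Each pass multiplies the length by at most $21/40<0.9^5$, and every pass starts with $L<m\le M$. Summing over the passes,
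$$\sum(m/M)^{1/5}\le10,\qquad\sum(L/m)^{1/5}\le10. \tag{7}$$
Thus $\sum1/s\le20$. Iterating (6) leaves a multiplicative factor of at least $1-\eta$ and an additive loss of at most $1600/(\eta L)\le\zeta$. □

**Lemma 6.** *If $\sigma$ satisfies (5), then one of $X_0,\dots,X_{h-1}$ contains a terminal node.*

*Proof.* Suppose not. Give a node $x$ at level $t$ the weight $W_t(x)=\beta^{-G_t(x)/\sigma}\le1$. Let $\Phi_t$ be the average weight on $X_t$, so that $\Phi_0=1$. Put
$$u_t=2t-\frac{t(t-1)}T .$$
For every integer $t$,
$$T+1-u_t=\frac{(t-T)(t-T-1)}T\ge0. \tag{8}$$

Let $x\in X_{t-1}$. By Lemma 1, (3) and (5), every $p$ useful for $x$ satisfies
$$G_t(N_t(x,p))\le G_{t-1}(x)+\sigma\big(1-2(t-1)/T\big).$$
Since $x$ is not terminal and $u_t-u_{t-1}=2-2(t-1)/T$, we obtain
$$U(x):=\frac1k\sum_{\substack{p\in S(x)\\ p\text{ useful for }x}}W_t(N_t(x,p))\ \ge\ \beta^{u_{t-1}-u_t}\,W_{t-1}(x). \tag{9}$$
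All nodes have the same number of children. Hence the average weight on $Y_t$ is at least $\beta^{u_{t-1}-u_t}\Phi_{t-1}$.

By (4), $W_t(x)=\langle\phi_{a_t}(x),\phi_{a_t}(y_t)\rangle^2$ for $t\ge1$. Lemma 5 with $w=\phi_{a_t}(y_t)$ therefore gives
$$\Phi_t\ge(1-\eta)\beta^{u_{t-1}-u_t}\Phi_{t-1}-\zeta .$$
Put $Z_t=\beta^{u_t}\Phi_t$. By (8), $\beta^{u_t}\zeta\le\eta$, so $Z_t\ge(1-\eta)Z_{t-1}-\eta$. To leave room for Section 3, we use only the weaker inequality
$$Z_t\ge(1-4\eta)Z_{t-1}-2\eta. \tag{10}$$
Starting from $Z_0=1$, induction gives $Z_t\ge1-6\eta t$ for $t\le h$. In particular $Z_h\ge1/2$. But $u_h=-h/T<-2$, so $\Phi_h>\beta^2/2>1$. This is impossible, since no weight exceeds $1$. □

*Proof* (**of Theorem 1**). By Lemmas 3 and 6, some tree retains a terminal node. By Lemma 2, that node is nonzero and has $f\ge(1-\epsilon)\rho$. The returned node is at least as good. The time bound is proved in Section 2.5. □

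**Remark 1.** *Lemmas 3 and 6 hold for any $\beta\ge2$, any $Q$ as in Section 2.1, and any rule assigning to each $x$ a list $S(x)$ of a common length $k$, provided that the origin is not terminal.*

### 2.4 Two-class SVM with Outliers

**Definition 3** (Ding and Xu 2015). *Let $P_1,P_2$ have $n$ points in total, and let $z_i=\gamma_i|P_i|$ be integers. Let $Q_i\subset P_i$ have size $|P_i|-z_i$ and maximize the margin $\rho>0$ between $Q_1$ and $Q_2$. An **$(\epsilon,\delta)$-approximation** is a slab of width at least $(1-\epsilon)\rho$ that separates the classes after at most $(1+\delta)z_i$ points are removed from each $P_i$.*

Let $Q=\{p-q: p\in Q_1,\ q\in Q_2\}$. The distance from $o$ to $conv(Q)$ is $\rho$. Let $D$ be the diameter of $Q$, which is at most the sum of the diameters of $Q_1$ and $Q_2$.

**Theorem 2.** *If $D^2\le E\rho^2$, an $(\epsilon,\delta)$-approximation for two-class SVM with outliers can be computed deterministically in time $T^{O(1)}\beta^{2\omega T+O(1)}\,nd$.*

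Listing all differences would take quadratic time, so we pair points along an expander. We use two standard facts (see Hoory, Linial, and Wigderson 2006).

- For each square $N$, the explicit 8-regular Margulis–Gabber–Galil graph on $N$ vertices has all nontrivial eigenvalues at most $5\sqrt2$ in absolute value.
- Suppose the nontrivial normalized eigenvalues of a regular graph are at most $\lambda$ in absolute value. Then the fraction of directed edges going from a set of density $\alpha_1$ to a set of density $\alpha_2$ is at least $\alpha_1\alpha_2-\lambda\sqrt{\alpha_1\alpha_2}$.

*Proof.* Put $k_i=\lfloor(1+\delta)z_i\rfloor+1$. We may assume $k_i\le|P_i|$, since otherwise a whole class may be discarded. Let $S_1(x)$ contain the $k_1$ points of $P_1$ with the smallest inner products with $x$. Let $S_2(x)$ contain the $k_2$ points of $P_2$ with the largest. For $x\neq o$, define
$$f(x)=\Big(\max_{p\in S_1(x)}\langle x,p\rangle-\min_{q\in S_2(x)}\langle x,q\rangle\Big)\Big/\|x\| .$$
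If $f(x)\ge(1-\epsilon)\rho$, the slab between these two thresholds is an $(\epsilon,\delta)$-approximation.

Let $\xi=1/(6T)$, and let $N$ be the least square that is at least $n/\xi$. A power of order $O(\log(\beta T))$ of the expander on $N$ vertices has $\lambda\le\xi/(2\beta)$ and degree $(\beta T)^{O(1)}$. Let $\pi_i$ map vertex $v$ to entry number $v\bmod k_i$ of $S_i(x)$. Define $S(x)$ as the list of $\pi_1(v)-\pi_2(v')$ over all directed edges $(v,v')$. Its length is $(\beta T)^{O(1)}n$ and does not depend on $x$.

At least a fraction $1/\beta$ of $S_i(x)$ lies in $Q_i$, and each entry has at least $(1-\xi)N/k_i$ preimages. So $\pi_i^{-1}(Q_i)$ has density $\alpha_i\ge(1-\xi)/\beta$. The fraction of $S(x)$ that lies in $Q$ is therefore at least
$$\alpha_1\alpha_2(1-\xi)\ge\frac{(1-\xi)^3}{\beta^2}\ge\frac1{\beta_2},\qquad\text{where }\beta_2=(1+1/T)\beta^2 .$$
If $x=o$ or $f(x)<(1-\epsilon)\rho$, all these entries are useful for $x$. Thus Lemma 2 holds with $\beta_2$ in place of $\beta$. By Remark 1, Algorithm 1 succeeds when run with these lists and with $\beta_2$. The time bound follows from Section 2.5 and $\beta_2^T\le e\beta^{2T}$. □

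### 2.5 Time and Space Complexity

**One block.** The Gram matrix of a block of size $q$ takes $O(q^2d)$ time to compute. We implement the scan recursively on the matrix $H_{ij}=\langle v_i,B^{-1}v_j\rangle$, which is initially $\tau/4$ times the Gram matrix. A single item is decided by comparing its entry with $\tau$.

For more items, split them into two halves and process the first using the submatrix $H_{11}$. Record the decisions in a diagonal matrix $\Sigma$, with $+1$ for kept and $-1$ for dropped. By the Woodbury identity, the matrix for the second half becomes
$$H_{22}-H_{21}(\Sigma+H_{11})^{-1}H_{12}.$$
The inverse exists because the updated $B$ is nonsingular. We then process the second half. Inversion, like multiplication, takes $O(q^\omega)$ operations (Bunch and Hopcroft 1974). The whole recursion therefore takes $O(q^\omega)$.

**One call to Prune.** A pass costs $O(m(b^{\omega-1}+bd))=O(ms^4L^{\omega-1}d)$. We have $ms^4\le M(m/M)^{1/5}$. By (7), the call costs
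$$O(ML^{\omega-1}d). \tag{11}$$

**Time complexity.** In Algorithm 1, $L=O(T^2\beta^{T+1})$ and $M\le Lk$. Linear-time selection (Blum et al. 1973) finds the order statistics in Step 1, and finds $S(x)$ and $f(x)$ in $O((n+k)d)$ time per node. A level thus costs $O(L^\omega(n+k)d)$. There are $O(T)$ levels and $O(\beta T\log T)$ scales, for a total of
$$T^{O(1)}\beta^{\omega T+4}(n+k)d .$$
For Theorem 1, $k\le n$. For Theorem 2, substitute $\beta_2$ and $k=(\beta T)^{O(1)}n$.

**Space complexity.** We store one level, its children, the matrices of one block, and the best node so far. Since $s^4\le M/L\le k$, this takes $O(nd+Lk(L+d))$ space, which is linear in $n$ and in $d$.

## 3 Speeding Up

In Algorithm 1, the cost of pruning a level is multiplied by $n$. We can separate the two by first pruning the children of each node on their own. Far fewer items are needed at this stage, because the weights of relevant siblings differ by a factor of only $\beta^{O(\sqrt T)}$.

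**Theorem 3.** *If $E\ge1$ and $D^2\le E\rho^2$, an $(\epsilon,\delta)$-approximation for one-class SVM with outliers can be computed deterministically in time*
$$\beta^{T+O(\sqrt T)}\,nd+\beta^{\omega T+O(\sqrt T)}\,d .$$
*For two classes, the same bound holds with $\beta^2$ in place of $\beta$.*

*Proof.* Put $K=\sqrt T$, $a=4K(\ln\beta)/\sigma$ and $\zeta'=\eta\beta^{-63K}$. Give each $p\in S(x)$ the feature
$$v(p)=\begin{cases}\beta^{-2(K-1)(2-\|p\|^2/\sigma)}\,\phi_a(p)&\text{if }\|p\|^2\le2\sigma,\\0&\text{otherwise.}\end{cases}$$
Its norm is at most $1$. The call $\mathrm{Prune}(S(x),\eta,\zeta')$ leaves at most $L'=\lceil1600/(\eta\zeta')\rceil$ items. Repeat them cyclically to form a list $S'(x)$ of length $k'=\lceil L'/\eta\rceil$. If no item is left, repeat an arbitrary point. Use $S'(x)$ instead of $S(x)$ in Step 2(a) of Algorithm 1. Terminal nodes and $f$ are still defined by $S(x)$.

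Fix a scale satisfying (5) and a node $x\in X_{t-1}$, and let $U(x)$ be as in (9). We claim that
$$\text{the average of }W_t(N_t(x,p))\text{ over }S'(x)\text{ is at least }(1-3\eta)U(x)-\zeta. \tag{12}$$
This is trivial if $U(x)\le\zeta$, so assume $U(x)>\zeta$.

By (2), (3), (5) and $E\ge1$, every $p\in Q$ has $\|p\|^2\le4E\rho^2\le2\sigma$. Put $g=(t-1)(x-x^*)-2c$, so that $G_t(N_t(x,p))=\|g+2p\|^2$. Since $T\ge2$ and $\beta\ge2$, we have $\zeta\ge\beta^{-5T}$. Some useful $p$ gives a child of weight greater than $\zeta$, and hence
$$\|g\|\le\sqrt{5T\sigma}+2\sqrt{2\sigma}\le5K\sqrt\sigma .$$

Take $w=\phi_a(-g/(2K))$. For $\|p\|^2\le2\sigma$, expanding (4) gives
$$\log_\beta\langle v(p),w\rangle^2=-8(K-1)-\frac{4\|p\|^2+4\langle p,g\rangle+\|g\|^2/K}{\sigma}. \tag{13}$$
This has two consequences.

- There is a constant $C>0$, independent of $p$, such that $\langle v(p),w\rangle^2\le C\,W_t(N_t(x,p))$ for all $p$, with equality for $p\in Q$. In particular, $A_{S(x)}(w)\ge C\,U(x)$.
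- The right side of (13) is at least $-(8+20\sqrt2+25)K\ge-62K$. At least a fraction $1/\beta$ of $S(x)$ lies in $Q$, so $A_{S(x)}(w)\ge\beta^{-63K}=\zeta'/\eta$.

By Lemma 5, the pruned list has average at least $(1-2\eta)A_{S(x)}(w)>0$. If it has $m$ items, each occurs at least $\lfloor k'/m\rfloor\ge(1-\eta)k'/m$ times in $S'(x)$. Hence $A_{S'(x)}(w)\ge(1-3\eta)C\,U(x)$. Dividing by $C$ proves (12).

If no retained node is terminal, then (9), (12) and Lemma 5 give
$$\Phi_t\ge(1-4\eta)\beta^{u_{t-1}-u_t}\Phi_{t-1}-2\zeta .$$
This implies (10), which leads to the same contradiction as before. So the modified algorithm is correct.

Both $L'$ and $k'$ are $\beta^{O(\sqrt T)}$, and so is any fixed power of $\beta T$. By (11), computing $S'(x)$ costs $\beta^{O(\sqrt T)}nd$ for each of the $\beta^{T+O(\sqrt T)}$ retained nodes. Pruning a level now costs $O(k'L^\omega d)=\beta^{\omega T+O(\sqrt T)}d$. For two classes, use the lists and the parameter $\beta_2$ of Section 2.4. □

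Lemma 1 also improves the randomized bounds. The second bound below uses the quantile sampling idea of Ding (2020).

**Corollary 1.** *If $D^2\le E\rho^2$, a randomized algorithm finds a one-class $(\epsilon,\delta)$-approximation with probability at least $2/3$ in time $O(T\beta^Tnd)$, or in expected time $T^{O(1)}\beta^{T+3}d/\gamma$.*

*Proof.* By Lemma 1 and (3), $T+1$ consecutive useful steps from $o$ would give
$$G_{T+1}\le\sum_{t=1}^{T+1}(T+1-2t)\kappa<0 .$$
So a path that draws $p$ uniformly from $S(x)$ meets a terminal node within $T$ steps with probability at least $\beta^{-T}$. Running $O(\beta^T)$ paths gives the first bound.

For the second, put $\xi=\delta/(4T)$. At each node $x$, order $P$ by $\langle x,p\rangle$ with ties broken by index, without computing the order. Sample $m$ points independently, and let $q$ be the sample point of rank $\lceil(1+\delta-\xi)\gamma m\rceil$. By Chernoff bounds, the rank of $q$ in $P$ lies in $[(1+\delta-2\xi)z,\,k]$ except with probability $2e^{-\Omega(\xi^2\gamma m)}$. For a suitable $m=O(T^3\beta^3/\gamma)$, this holds at all $O(T\beta^T)$ nodes with probability at least $9/10$.

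Report the width $\langle x,q\rangle/\|x\|$ when $x\neq o$. Draw the next $p$ uniformly from the points ranked no later than $q$, by rejection sampling. When the rank of $q$ is in range, this takes at most $1/\gamma$ trials in expectation, and the reported width excludes at most $k-1$ points. If moreover $x=o$ or the width is below $(1-\epsilon)\rho$, then $p$ is useful with probability at least
$$\frac{\delta-2\xi}{1+\delta-2\xi}\ge\frac{1-1/(2T)}{\beta}.$$
Each path therefore either succeeds or meets an out-of-range rank with probability at least $\beta^{-T}/2$, and $O(\beta^T)$ paths suffice. We abort if the total number of rejection trials exceeds a large constant times $T\beta^T/\gamma$. By Markov's inequality, this adds an arbitrarily small constant to the failure probability. □

## 4 Conclusions

One-class and two-class SVM with outliers admit deterministic bi-criteria approximations in time linear in $n$ and $d$. In the one-class case, the search trees have height $O(T)$ and width $O(T^2\beta^{T+1})$, where $T\approx E/\epsilon$. This gives a provable form of the width limit that Ding and Xu proposed as a heuristic.

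The improvements are asymptotic. The constants are large, particularly in Theorem 3, and we report no experiments. We do not know whether the leading constant in $T$ is optimal, or whether the factor $\omega$ can be removed from the term that does not depend on $n$.
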